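\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\Vt}{V_{\mathrm{thr}}}
\newcommand{\Vc}{V_{\mathrm{cnt}}}

\title[The price of threshold resetting]{The price of threshold resetting for self-exciting attacks with escalating jumps}
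\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Callegaro, \c{C}etin and D'Auria model cyber attacks by a self-exciting Markov process that is reset when its intensity crosses a threshold, and they optimise over the threshold. We determine how much an arbitrary resetting strategy can gain when every reset has the same price. We assume that resets return the intensity to its mean reversion level and that its jumps are stochastically non-decreasing in the number of attacks. The best threshold then costs at most $e/(e-1)$ times the optimum. So does the best rule that only counts attacks. Both constants are sharp for every positive speed of mean reversion, and for each family of rules we find the exact worst-case trade-off between attack rate and reset frequency. If only the first jump is allowed to violate the ordering, thresholds have no constant guarantee.
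\end{abstract}

\maketitle

\section{Introduction}

Cyber attacks come in clusters: an incident makes further incidents more likely for some time afterwards \cite{Baldwin,Bessy}. An organisation can interrupt a cluster by restoring its systems to a clean state, but each such intervention is expensive. It must therefore decide when to intervene, in addition to the classical question of how much to invest in protection \cite{GL}.

Callegaro, \c{C}etin and D'Auria \cite{CCD} propose a piecewise-deterministic Markov process (PDMP) for this decision. The attack intensity $\Lambda$ reverts to a level $\beta$ at speed $\alpha$ and jumps up at each attack. The law of the jump may depend on the number $N$ of attacks since the last intervention, which takes the model outside the Hawkes class. The pair $(N,\Lambda)$ is reset whenever $\Lambda$ reaches a threshold $A$. These authors compute the invariant measure and use it to optimise over $A$.

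A threshold looks at only one of the two coordinates of the state. We ask how far its performance can be improved by a strategy that uses the whole past and may act at any time. In \cite{CCD} protection has an exogenous price $\eta(A)$, which is undefined for a strategy without a threshold. We therefore charge a price $\kappa$ per reset. For thresholds this is the objective of \cite{CCD} with $\eta(A)$ equal to $\kappa$ times the reset frequency, a non-increasing function that we do not require to be convex. As in the control problem solved in Section~5 of that paper, a reset returns the intensity to $\beta$.

Let $V$ be the least long-run cost of any strategy, $\Vt$ that of a threshold, and $\Vc$ that of a \emph{counting rule}, which resets at every $n$-th attack. Suppose that the attacks \emph{escalate}, meaning that successive jumps are stochastically non-decreasing. Our main result is the lower bound
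\begin{equation}\label{e:main}
V\ \geq\ \Big(1-\frac1e\Big)\max\{\Vt,\Vc\}.
\end{equation}
It needs no moment or subcriticality condition on the jumps. For all $\alpha,\beta>0$ we construct escalating models in which $\Vt/\Vc$ is arbitrarily close to $e/(e-1)\approx1.582$, and Hawkes models in which $\Vc/\Vt$ is. Thus, under escalation, the largest fraction of the cost that can be saved by abandoning thresholds is $1/e$, in the sense of a supremum. The same is true of the saving from monitoring the intensity instead of just counting attacks.

Behind \eqref{e:main} is a statement that involves no prices. For $x>0$ put
\begin{equation}\label{e:ab}
a(x)=\frac{1}{1-e^{-x}},\qquad b(x)=\frac{x}{1-e^{-x}}.
\end{equation}
Under escalation, given any strategy with positive reset frequency, some threshold with randomised tie-breaking has at most $a(x)$ times its attack rate and at most $b(x)$ times its reset frequency (Theorem~\ref{t:thr}). Counting rules satisfy the same bounds with $a$ and $b$ exchanged (Theorem~\ref{t:cnt}). Both curves are sharp at every $x$ (Theorems~\ref{t:sharpthr} and~\ref{t:sharpcnt}). Without escalation, the worst value of $\Vt/V$ is exactly $1+\kappa/\mu_Z$, where $\mu_Z$ is the mean loss per attack (Theorem~\ref{t:noesc}). That guarantee is already achieved by resetting after every attack.

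The closest work is \cite{CCD}, which does not consider strategies other than thresholds. Wang and Pang \cite{WP} study repeated resetting of a linear Hawkes process under a discounted dispatching criterion, and find an optimal threshold policy in a monotone regime. Agostino and Mastrolia \cite{AM} approximate control and stopping problems driven by Hawkes processes. Our question is different, since it concerns the loss of a threshold where it is not optimal. In replacement theory, a constant control limit is optimal under monotone time-homogeneous deterioration \cite{Derman}, and the limit becomes age dependent under nonstationary deterioration \cite{BY}. Our Lemma~\ref{l:W} and Proposition~\ref{p:iid} are results of that classical kind. The contribution of this paper is the sharp comparison, together with the examples.

Several ideas in the proofs are borrowed. Integration over a charge per step comes from the treatment of the Gittins index by Whittle \cite{Whittle} and Weber \cite{Weber}. We combine it with Harris' inequality \cite{EPW} and a standard bound for lifetimes that are new better than used in expectation \cite{BP}. The recursion for counting rules is modelled on the analysis of the greedy algorithm \cite{NWF}; see also the adaptivity gap in \cite{AN}. The constant $1-1/e$ is also familiar from single-threshold prophet inequalities \cite{EHKS}, which concern the selection of one of several independent values.

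Section~\ref{s:model} sets up the model. Section~\ref{s:dual} bounds the performance of an arbitrary strategy, and Section~\ref{s:rules} compares the two families of rules with that bound. Section~\ref{s:examples} presents the extremal examples, which are analysed in the Appendix.

\section{Self-exciting PDMP under general resetting strategies}\label{s:model}

Fix $\alpha\geq0$ and $\beta>0$. The losses $Z_1,Z_2,\dots$ are i.i.d.\ and non-negative, with mean $\mu_Z>0$ and finite variance. The $n$-th attack raises the intensity by $\xi_n=\ell(n,Z_n)$, where $\ell(n,\cdot)$ is strictly positive, continuous and non-decreasing. In the absence of resets, the counting process $N^0$ of the attacks has intensity given by
\[
d\Lambda^0_t=\alpha(\beta-\Lambda^0_t)\,dt+\xi_{N^0_t}\,dN^0_t,\qquad \Lambda^0_0=\beta .
\]
A reset returns the count and the intensity to $(0,\beta)$, and a new \emph{cycle} starts with fresh losses. This is the model of \cite{CCD} with $\lambda^o=\beta$.

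\begin{assumption}[Escalation]\label{a:esc}
$\P(\xi_n>y)\leq\P(\xi_{n+1}>y)$ for all $n\geq1$ and $y>0$.
\end{assumption}

The assumption holds whenever $\ell$ is non-decreasing in $n$, and in particular in the Hawkes case $\ell(n,z)=\ell(z)$.

\begin{definition}
A \emph{strategy} resets at an increasing sequence of stopping times. It may use past attack times, past losses and independent randomisation drawn at time $0$. We require the total numbers $\cN_t$ of attacks and $\cK_t$ of resets in $[0,t]$ to have finite means. A pair $(\rho,K)\in(0,\infty)^2$ is \emph{attainable} if, for some strategy and some sequence $t_j\to\infty$,
\[
\limsup_j \E\cN_{t_j}/t_j\leq\rho,\qquad \limsup_j \E\cK_{t_j}/t_j\leq K.
\]
\end{definition}

The intensity never falls below $\beta$, so attainable pairs have $\rho\geq\beta$. The cumulative loss $C_t$ has mean $\mu_Z\E\cN_t$. For a price $\kappa>0$ the optimal cost is therefore
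\[
V:=\inf_{\text{strategies}}\ \liminf_{t\to\infty}\frac{\E[C_t+\kappa\cK_t]}{t}
=\inf\{\mu_Z\rho+\kappa K:(\rho,K)\text{ attainable}\}.
\]

\subsection{Motivating example}\label{s:motivating}
The following heuristic explains \eqref{e:ab}; it is not used in the proofs. Suppose that the first $h$ attacks of a cycle arrive at rate close to $\beta$, and later ones much faster. Resetting at the $h$-th attack gives attack rate about $\beta$ and reset frequency about $\beta/h$.

Now add rare spikes to the intensity. Let them be too short-lived to cause many attacks, but much higher than the ordinary intensity in either phase. A threshold then reacts only to spikes, so it fires after a roughly exponential number of attacks, with mean $h/x$ say. Almost all the time in a cycle is spent on its first $h$ attacks, so the mean cycle length is about $h(1-e^{-x})/(\beta x)$. The attack rate has been multiplied by $a(x)$ and the reset frequency by $b(x)$.

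\subsection{The embedded chain}
Let $T_n$ be the $n$-th jump time of $N^0$, with $T_0=0$, and put $L_n=\Lambda^0_{T_n}$. For $\lambda\geq\beta$ let $F(\lambda,\cdot)$ solve
\begin{equation}\label{e:F}
\partial_uF=-\alpha(1-\beta/F),\qquad F(\lambda,0)=\lambda .
\end{equation}
This is the flow between attacks, parametrised by integrated intensity. It is strictly increasing in $\lambda$, non-increasing in $u$, and at least $\max\{\beta,\lambda-\alpha u\}$. With i.i.d.\ standard exponential variables $U_n$, independent of the losses,
\begin{equation}\label{e:chain}
L_n=F(L_{n-1},U_n)+\xi_n,\qquad T_n-T_{n-1}=\int_0^{U_n}\frac{du}{F(L_{n-1},u)} .
\end{equation}
The mean waiting time from intensity $\lambda$ is
\[
m(\lambda)=\int_0^\infty\frac{e^{-u}}{F(\lambda,u)}\,du .
\]
It decreases continuously from $m(\beta)=1/\beta$ to $m(\infty)=0$.

A \emph{rule} is a possibly randomised stopping time $\nu\geq1$ of the chain with $\E\nu<\infty$, used afresh in every cycle. By the renewal-reward theorem its attack rate, reset frequency and cost are
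\[
\rho(\nu)=\frac{\E\nu}{\E T_\nu},\qquad K(\nu)=\frac1{\E T_\nu},\qquad J(\nu)=\mu_Z\rho(\nu)+\kappa K(\nu),
\]
where $\E T_\nu=\E\sum_{n=0}^{\nu-1}m(L_n)$.

\begin{definition}
For $A\geq\beta$ let
\[
\nu_A=\min\{n\geq1:L_n\geq A\},\qquad \nu_{A+}=\min\{n\geq1:L_n>A\}.
\]
A \emph{threshold rule} at level $A$ chooses between $\nu_A$ and $\nu_{A+}$ by an independent, possibly biased, coin at the start of each cycle. A \emph{counting rule} chooses in the same way between two consecutive positive integers. We put
\[
\Vt=\inf_{A>\beta}J(\nu_A),\qquad \Vc=\inf_{n\geq1}J(n).
\]
\end{definition}

The rule $\nu_A$ is the one studied in \cite{CCD}. The values $\Vt$ and $\Vc$ involve no coins, and the coin in a threshold rule has no effect when the jumps have no atoms.

\begin{lemma}\label{l:comp}
Under Assumption~\ref{a:esc}, for each $k\geq1$ the chain can be coupled with a copy $(L'_j)$ of itself, independent of $(L_0,\dots,L_k)$, so that $L_{k+j}>L'_j$ for all $j\geq0$.
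\end{lemma}
\begin{proof}
Represent the jumps as $\xi_n=Q_n(\Theta_n)$, with quantile functions $Q_1\leq Q_2\leq\cdots$ and i.i.d.\ uniform variables $\Theta_n$. Put $L_0'=\beta$ and $L'_j=F(L'_{j-1},U_{k+j})+Q_j(\Theta_{k+j})$. Since $L_k>\beta$, the claim follows by induction on $j$.
\end{proof}

\begin{lemma}\label{l:nbue}
Under Assumption~\ref{a:esc}, threshold rules have finite means, and every number in $[1,\infty)$ is such a mean. Every threshold rule $\nu$ satisfies
\[
\E[\nu\wedge u]\geq\big(1-e^{-u/\E\nu}\big)\E\nu,\qquad u\geq0.
\]
\end{lemma}
\begin{proof}
We have $L_n-L_{n-1}\geq\xi_n-\alpha U_n$. The variables on the right are independent, and for some $\eps>0$ each exceeds $\eps$ with probability at least $\eps$. A run of $\lceil A/\eps\rceil$ such steps takes the chain above $A$, so $\nu_{A+}$ has a geometrically bounded tail.

The function $A\mapsto\E\nu_A$ is non-decreasing, equals $1$ at $\beta$ and tends to infinity. By monotone and dominated convergence it is left-continuous with right limits $\E\nu_{A+}$. The coin fills its jumps.

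Let $k\geq1$, and let $\nu'_A$ be defined from the copy in Lemma~\ref{l:comp}. The inequality there is strict, so $\nu\leq k+\nu'_A$ for either outcome of the coin. Hence $\E(\nu-k)^+\leq\P(\nu>k)\E\nu$, which also holds for $k=0$. For non-integer $u$, the function $f(u)=\E(\nu-u)^+$ thus satisfies
\[
f(u)\leq f(\lfloor u\rfloor)\leq\P(\nu>u)\,\E\nu=-f'(u)\,\E\nu .
\]
It follows that $f(u)\leq e^{-u/\E\nu}\E\nu$, as claimed.
\end{proof}

\section{A lower bound for arbitrary strategies}\label{s:dual}

Assumption~\ref{a:esc} is in force throughout this section. We treat elapsed time as a reward and charge $\gamma\in[0,1/\beta]$ for each attack. For an integer horizon $H$ let
\begin{equation}\label{e:v}
v_H(\gamma)=\max_{0\leq\sigma\leq H}\E\sum_{n=0}^{\sigma-1}\big(m(L_n)-\gamma\big),
\end{equation}
where $\sigma$ ranges over stopping times of the chain. Define $W^\gamma_n=0$ for $n\geq H$ and, for $n<H$,
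\begin{equation}\label{e:W}
W_n^\gamma(\lambda)=\Big(m(\lambda)-\gamma+\E\,W^\gamma_{n+1}\big(F(\lambda,U_{n+1})+\xi_{n+1}\big)\Big)^+ .
\end{equation}
By backward induction, $v_H(\gamma)=W_0^\gamma(\beta)$, the stopping time
\[
\sigma_\gamma=\min\{n\geq0:W^\gamma_n(L_n)=0\}
\]
is optimal, and the process
\begin{equation}\label{e:mart}
W^\gamma_n(L_n)+\sum_{k=0}^{n-1}\big(m(L_k)-\gamma\big)
\end{equation}
stopped at $\sigma_\gamma$ is a martingale. We suppress $H$ from the notation for $W^\gamma_n$ and $\sigma_\gamma$. For $s>0$ set
\[
R_H(s)=\min_{0\leq\gamma\leq1/\beta}\big(v_H(\gamma)+\gamma s\big),\qquad R(s)=\lim_{H\to\infty}R_H(s).
\]
The limit exists and is at most $s/\beta$, because $v_H$ increases with $H$ and $v_H(1/\beta)=0$.

\begin{lemma}\label{l:W}
$W^\gamma_n(\lambda)$ is non-increasing in each of $\gamma$, $n$ and $\lambda$. Moreover,
\begin{equation}\label{e:R}
R_H(s)=\int_0^{1/\beta}(s\wedge\E\sigma_\gamma)\,d\gamma .
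\end{equation}
\end{lemma}
\begin{proof}
Monotonicity in $\gamma$ and $\lambda$ follows from \eqref{e:W} by backward induction. For monotonicity in $n$, start from $W_H^\gamma=0\leq W^\gamma_{H-1}$. If $W^\gamma_{n+2}\leq W^\gamma_{n+1}$, then escalation gives, for all $y\geq\beta$,
\[
\E W^\gamma_{n+2}(y+\xi_{n+2})\leq\E W^\gamma_{n+1}(y+\xi_{n+2})\leq\E W^\gamma_{n+1}(y+\xi_{n+1}),
\]
so $W^\gamma_{n+1}\leq W^\gamma_n$.

By \eqref{e:v}, $v_H$ is convex and Lipschitz, with subgradient $-\E\sigma_\gamma$ at $\gamma$. Hence
\[
v_H(g)+gs=\int_0^g s\,d\gamma+\int_g^{1/\beta}\E\sigma_\gamma\,d\gamma .
\]
Since $\sigma_\gamma$ is non-increasing in $\gamma$, minimising over $g$ gives \eqref{e:R}.
\end{proof}

The next result says that a strategy suffering $s$ attacks per cycle on average cannot make its cycles last longer than $R(s)$ on average.

\begin{proposition}\label{p:dual}
If $(\rho,K)$ is attainable and $s=\rho/K$, then $1/K\leq R(s)$.
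\end{proposition}
\begin{proof}
We first consider one cycle. Let $\tau$ be a bounded, possibly randomised, stopping time of the process without resets, with $\E N^0_\tau<\infty$. We use the following description of stopping times of jump processes \cite[Theorem A2.3]{Davis}. For each $n$ there is a variable $S_n\in[0,\infty]$, determined by the history up to $T_n$, such that $\tau\wedge T_{n+1}=(T_n+S_n)\wedge T_{n+1}$ on $\{T_n\leq\tau\}$.

Let $w_n$ be the intensity integrated along the flow from $L_n$ for a time $S_n$, and put
\[
M_n=\tau\wedge T_n-\gamma(N^0_\tau\wedge n)+W^\gamma_n(L_n)\ind_{\{T_n\leq\tau\}} .
\]
For $n<H$, the increment $M_{n+1}-M_n$ vanishes on $\{\tau<T_n\}$. On $\{T_n\leq\tau\}$, by \eqref{e:chain}, its mean given the history up to $T_n$ is
\[
\int_0^{w_n}e^{-u}g(u)\,du-W_n^\gamma(L_n),
\]
where
\[
g(u)=\frac1{F(L_n,u)}-\gamma+\int W^\gamma_{n+1}\big(F(L_n,u)+y\big)\,\P(\xi_{n+1}\in dy).
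\]
The function $g$ is non-decreasing, so
\[
\int_0^{w_n}e^{-u}g(u)\,du\leq\Big(\int_0^\infty e^{-u}g(u)\,du\Big)^+=W^\gamma_n(L_n).
\]
Thus $\E M_H\leq M_0=v_H(\gamma)$. Letting $H\to\infty$ and writing $v=\sup_Hv_H\in[0,\infty]$, we obtain
\[
\E\tau\leq\gamma\,\E N^0_\tau+v(\gamma).
\]

Now take any strategy. Apply this inequality, conditionally on the past, to each cycle that starts in $[0,t]$, cut off at time $t$. Summing gives $t\leq\gamma\E\cN_t+v(\gamma)(1+\E\cK_t)$. Consequently $1/K\leq v(\gamma)+\gamma s$ for every $\gamma$.

Finally, let $\gamma_H$ attain the minimum defining $R_H(s)$, and let $\gamma$ be a limit point of $(\gamma_H)$. For $H\geq H'$ we have $v_{H'}(\gamma_H)+\gamma_Hs\leq R(s)$. Passing to the limit first in $H$ and then in $H'$ yields $v(\gamma)+\gamma s\leq R(s)$.
\end{proof}

\section{Performance of threshold and counting rules}\label{s:rules}

\begin{theorem}\label{t:thr}
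Under Assumption~\ref{a:esc}, for every attainable pair $(\rho,K)$ and every $x>0$ there is a threshold rule $\nu$ with
\[
\rho(\nu)\leq a(x)\rho,\qquad K(\nu)\leq b(x)K.
\]
\end{theorem}
\begin{proof}
Fix $H$ and a threshold rule $\nu$ at level $A$. The inequalities in Steps 1 and 2 can be averaged over the coin, so in those steps we suppose that $\nu$ is $\nu_A$ or $\nu_{A+}$. In both cases $L_n\leq A\leq L_\nu$ for $n<\nu$.

\emph{Step 1.} We claim that
\begin{equation}\label{e:step1}
\E T_\nu\geq\int_0^{1/\beta}\E[\nu\wedge\sigma_\gamma]\,d\gamma .
\end{equation}
Put $\theta_\gamma=\nu\wedge\sigma_\gamma$ and $\Phi(\gamma)=\E\sum_{n<\theta_\gamma}(m(L_n)-\gamma)$. Let $\gamma<\gamma'$, and abbreviate $\theta=\theta_\gamma$ and $\theta'=\theta_{\gamma'}$, so that $\theta'\leq\theta\leq\sigma_\gamma$. Optional stopping in \eqref{e:mart} gives
\[
\E\sum_{\theta'\leq n<\theta}\big(m(L_n)-\gamma\big)=\E\big[W^\gamma_{\theta'}(L_{\theta'})-W^\gamma_\theta(L_\theta)\big].
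\]
The difference on the right is non-negative on every path. If $\theta=\sigma_\gamma$, its second term is zero. If $\theta=\nu$, then both $\theta'\leq\theta$ and $L_{\theta'}\leq L_\theta$, and Lemma~\ref{l:W} applies. Hence
\[
\Phi(\gamma)\geq\E\sum_{n<\theta'}\big(m(L_n)-\gamma\big)=\Phi(\gamma')+(\gamma'-\gamma)\E\theta_{\gamma'} .
\]
Sum over a partition of $[0,1/\beta]$ and let its mesh tend to zero. The function $\gamma\mapsto\E\theta_\gamma$ is monotone, $\Phi(1/\beta)=0$ and $\Phi(0)\leq\E T_\nu$, so \eqref{e:step1} follows.

\emph{Step 2.} Let $\phi(u)=\E[\nu\wedge u]$. We claim that, for $\sigma=\sigma_\gamma$,
\begin{equation}\label{e:step2}
\E[\nu\wedge\sigma]\geq\phi(\E\sigma).
\end{equation}
For independent $\nu$ and $\sigma$, Jensen's inequality would give the reverse. What helps here is that their stopping boundaries cross only once. Let $n_0=\min\{n\geq0:W_n^\gamma(A)=0\}$. By Lemma~\ref{l:W},
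\begin{equation}\label{e:cross}
\sigma\geq\nu\wedge n_0,\qquad\text{and}\qquad\sigma\leq\nu\ \text{ on }\{\nu\geq n_0\}.
\end{equation}
Indeed, $W_n^\gamma(L_n)\geq W_n^\gamma(A)>0$ for $n<\nu\wedge n_0$, while $W^\gamma_\nu(L_\nu)\leq W^\gamma_{n_0}(A)=0$ if $\nu\geq n_0$.

Harris' inequality states that two increasing events of finitely many independent real variables are non-negatively correlated \cite{EPW}. Every $L_n$ is non-increasing in the independent variables $U_k$ and $-\xi_k$, $k\leq n$. Thus $\{\sigma>n\}$ and $\{\nu\geq n_0\}$ are increasing events, and \eqref{e:cross} gives
\begin{align*}
\E[\nu\wedge\sigma]&\geq\sum_{n<n_0}\P(\nu>n)+\sum_{n\geq n_0}\P(\sigma>n,\ \nu\geq n_0)\\
&\geq\phi(n_0)+\P(\nu\geq n_0)\,\E(\sigma-n_0)^+\\
&\geq\phi(n_0)+\P(\nu\geq n_0)\,(\E\sigma-n_0)^+ .
\end{align*}
The last expression is at least $\phi(\E\sigma)$, because $\phi$ is non-decreasing and has slope at most $\P(\nu\geq n_0)$ to the right of $n_0$.

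\emph{Step 3.} Let $s=\rho/K$. As $\phi$ is concave and non-decreasing with $\phi(0)=0$, we have $\phi(u)\geq(s\wedge u)\phi(s)/s$. Combining \eqref{e:step1}, \eqref{e:step2} and \eqref{e:R} gives $\E T_\nu\geq R_H(s)\phi(s)/s$. Letting $H\to\infty$ and using Proposition~\ref{p:dual}, we find
\[
\E T_\nu\geq\frac{\E[\nu\wedge s]}{sK}.
\]
If $s\geq x$, Lemma~\ref{l:nbue} provides a threshold rule with $\E\nu=s/x$ and $\E[\nu\wedge s]\geq s/b(x)$. Then $K(\nu)\leq b(x)K$ and $\rho(\nu)=(s/x)K(\nu)\leq a(x)\rho$.

If $s<x$, take $\nu=\nu_\beta=1$. Then $\rho(\nu)=K(\nu)=\beta\leq\rho<xK\leq b(x)K$, and both bounds hold again.
\end{proof}

For identically distributed jumps the same argument loses nothing. In particular, in the exponential model of \cite[Section 5]{CCD}, every attainable pair is matched by a threshold.

\begin{proposition}\label{p:iid}
If the $\xi_n$ are identically distributed, then for every attainable $(\rho,K)$ there is a threshold rule with $\rho(\nu)\leq\rho$ and $K(\nu)\leq K$.
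\end{proposition}
\begin{proof}
Let $s=\rho/K$. If $s<1$, take $\nu=1$. Otherwise take a threshold rule with $\E\nu=s$, at level $A$ say, and fix $\gamma$. Now $W_n^\gamma$ depends on $(n,H)$ only through $H-n$. Hence either $n_0=0$ for every $H$, or $n_0\to\infty$ as $H\to\infty$. By \eqref{e:cross}, in the first case $\sigma_\gamma\leq\nu$, and in the second $\E[\nu\wedge\sigma_\gamma]\to s$. In both cases
\[
0\leq(s\wedge\E\sigma_\gamma)-\E[\nu\wedge\sigma_\gamma]\to0 .
\]
Dominated convergence in \eqref{e:step1} and \eqref{e:R} gives $\E T_\nu\geq R(s)\geq1/K$, which implies both bounds.
\end{proof}

\begin{theorem}\label{t:cnt}
Under Assumption~\ref{a:esc}, for every attainable pair $(\rho,K)$ and every $x>0$ there is a counting rule $\nu$ with
\[
\rho(\nu)\leq b(x)\rho,\qquad K(\nu)\leq a(x)K.
\]
\end{theorem}
\begin{proof}
Let $s=\rho/K$ and $\psi_k=\E\,m(L_k)$. Let $r$ be the piecewise linear function with $r(k)=\E T_k=\sum_{j<k}\psi_j$ at the integers. By Lemma~\ref{l:comp},
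\[
\E[m(L_{n+k})\mid L_0,\dots,L_n]\leq\psi_k .
\]
In particular $\psi_k$ is non-increasing in $k$. For a stopping time $\sigma\leq H$,
\[
\E\sum_{n<\sigma}m(L_n)\leq r(k)+\sum_{n\geq0}\E\big[m(L_{n+k});\ \sigma>n\big]\leq r(k)+\psi_k\E\sigma .
\]
Thus $v_H(\psi_k)\leq r(k)$, and Proposition~\ref{p:dual} gives
\begin{equation}\label{e:greedy}
1/K\leq r(k)+s\psi_k,\qquad k\geq0 .
\end{equation}
It follows that $1/K-r(y)\leq sr'(y)$ for all non-integer $y>0$, and so $r(y)\geq(1-e^{-y/s})/K$.

If $xs\geq1$, the counting rule with mean $xs$ has $\E T_\nu=r(xs)$. Hence $K(\nu)\leq a(x)K$ and $\rho(\nu)=xsK(\nu)\leq b(x)\rho$. If $xs<1$, the rule $\nu=1$ has $\E T_\nu\geq r(xs)$ and $\rho(\nu)=\beta\leq\rho$.
\end{proof}

\begin{corollary}\label{c:main}
Under Assumption~\ref{a:esc}, for every $\kappa>0$,
\[
V\leq\Vt\leq\frac e{e-1}V,\qquad V\leq\Vc\leq\frac e{e-1}V .
\]
If the jumps are identically distributed, then $\Vt=V$.
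\end{corollary}
\begin{proof}
Apply Theorems~\ref{t:thr} and~\ref{t:cnt} with $x=1$, and Proposition~\ref{p:iid}. It remains to remove the coins. In $J(\nu)=(\mu_Z\E\nu+\kappa)/\E T_\nu$, the numerator and denominator are both averages over the coin, so one of its outcomes costs at most $J(\nu)$. Finally, $J(\nu_{A+})=\lim_{A'\downarrow A}J(\nu_{A'})$ by dominated convergence, and $\nu_\beta=\nu_{\beta+}$.
\end{proof}

\begin{remark}
A factor $2$ is available without knowing $\alpha$, $\beta$ or $\ell$. Suppose that Assumption~\ref{a:esc} holds and $c=\kappa/\mu_Z$ is an integer. Then \eqref{e:greedy} gives $1/K\leq r(c)(1+s/c)$, and hence $J(c)=2\kappa/r(c)\leq2V$.
\end{remark}

\section{Explicit worst cases}\label{s:examples}

In this section $\alpha,\beta>0$ are arbitrary and fixed. For $x>0$ put $\omega=e^x-1-x>0$. Then
\begin{equation}\label{e:tangent}
\omega\,a(x)+b(x)=e^x,\qquad e^x(1-e^{-y})\leq\omega+y\quad(y\geq0),
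\end{equation}
the inequality being $e^{x-y}\geq1+x-y$. In view of the identity, the next two theorems show that neither factor in Theorem~\ref{t:thr} or Theorem~\ref{t:cnt} can be lowered while the other is kept.

\begin{theorem}\label{t:sharpthr}
For all $x>0$ and $\eps\in(0,1)$ there are a model satisfying Assumption~\ref{a:esc} and an integer $h$ such that every threshold rule $\nu$ has
\[
\omega\,\frac{\rho(\nu)}{\rho(h)}+\frac{K(\nu)}{K(h)}\geq(1-\eps)e^x .
\]
\end{theorem}
\begin{proof}
The model realises the picture in Section~\ref{s:motivating}. For small $\delta$ and large $h$, take
\begin{equation}\label{e:d}
d_n=\begin{cases}\alpha\delta,&n\leq h,\\ \alpha(1-\delta),&n>h,\end{cases}
\end{equation}
and
\begin{equation}\label{e:spikes}
\ell(n,z)=d_n+z,\qquad \P(Z_1>z)=\frac{e^x}{h}\,e^{-z/\sqrt h}\quad(z\geq0).
\end{equation}
The estimates are carried out in Appendix~\ref{app:thr}.
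\end{proof}

\begin{theorem}\label{t:sharpcnt}
For all $x>0$ and $\eps\in(0,1)$ there are a model with identically distributed jumps and a level $A>\beta$ such that every counting rule $\nu$ has
\[
\frac{\rho(\nu)}{\rho(\nu_A)}+\omega\,\frac{K(\nu)}{K(\nu_A)}\geq(1-\eps)e^x .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cnt}.
\end{proof}

\begin{corollary}
Each of the ratios $\Vt/V$, $\Vt/\Vc$, $\Vc/V$ and $\Vc/\Vt$ has supremum $e/(e-1)$ over all $\kappa>0$ and all loss distributions and functions $\ell$ satisfying Assumption~\ref{a:esc}.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{c:main}. Take $x=1$, so that $\omega+1=e-1$. With $\kappa=\mu_Zh/\omega$, Theorem~\ref{t:sharpthr} reads $J(\nu)\geq(1-\eps)\frac{e}{e-1}J(h)$. With $\kappa=\omega\mu_Z\E\nu_A$, Theorem~\ref{t:sharpcnt} reads $J(\nu)\geq(1-\eps)\frac e{e-1}J(\nu_A)$.
\end{proof}

We now drop escalation. The mean of $\nu_A$ may then be infinite, and $J(\nu_A)$ stands for the long-run cost of the corresponding strategy.

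\begin{theorem}\label{t:noesc}
Fix $\kappa>0$ and the loss distribution. The supremum of $\Vt/V$ over all $\ell$ is $1+\kappa/\mu_Z$. It is approached by deterministic jumps with $\xi_2\leq\xi_3\leq\cdots$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noesc}.
\end{proof}

\begin{remark}
The bound on $\Vt/V$ also needs the condition $\lambda^o=\beta$. Suppose that resets go to a level $\lambda^o<\beta$, which \cite{CCD} allows. A threshold $A>\beta$ acts only at attack times. Its attack rate is therefore at least $1/m_0$, where $m_0<\infty$ is the mean waiting time from intensity zero. Resetting at every attack and at all multiples of $\Delta$ gives an attack rate of at most $\lambda^o+\alpha\beta\Delta$. Taking first $\lambda^o$ and $\Delta$ small, and then $\kappa$ small, makes $\Vt/V$ arbitrarily large.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AM} I.~Agostino and T.~Mastrolia. Approximation of singular-stopping control driven by Hawkes processes via rescaled MDPs. arXiv:2602.05025, 2026.
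\bibitem{AN} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Sci.} 62 (2016), 2374--2391.
\bibitem{Baldwin} A.~Baldwin, I.~Gheyas, C.~Ioannidis, D.~Pym and J.~Williams. Contagion in cyber security attacks. \emph{J. Oper. Res. Soc.} 68 (2017), 780--791.
\bibitem{BP} R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{BY} Z.~Benyamini and U.~Yechiali. Optimality of control limit maintenance policies under nonstationary deterioration. \emph{Probab. Engrg. Inform. Sci.} 13 (1999), 55--70.
\bibitem{Bessy} Y.~Bessy-Roland, A.~Boumezoued and C.~Hillairet. Multivariate Hawkes process for cyber insurance. \emph{Ann. Actuar. Sci.} 15 (2021), 14--39.
\bibitem{CCD} G.~Callegaro, U.~\c{C}etin and B.~D'Auria. A class of Markov processes with resetting and applications to cybersecurity. arXiv:2607.10708, 2026.
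\bibitem{Davis} M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{Derman} C.~Derman. On optimal replacement rules when changes of state are Markovian. In \emph{Mathematical Optimization Techniques} (R.~Bellman, ed.). University of California Press, 1963.
\bibitem{EHKS} S.~Ehsani, M.~Hajiaghayi, T.~Kesselheim and S.~Singla. Prophet secretary for combinatorial auctions and matroids. In \emph{Proc. SODA}, 2018.
\bibitem{EPW} J.~D. Esary, F.~Proschan and D.~W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.} 38 (1967), 1466--1474.
\bibitem{GL} L.~A. Gordon and M.~P. Loeb. The economics of information security investment. \emph{ACM Trans. Inf. Syst. Secur.} 5 (2002), 438--457.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming} 14 (1978), 265--294.
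\bibitem{WP} S.~Wang and G.~Pang. Optimal dispatching of linear Hawkes processes. arXiv:2612.09778, 2026.
\bibitem{Weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2 (1992), 1024--1033.
\bibitem{Whittle} P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 143--149.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Estimates for two-phase jumps}
Fix $\delta\in(0,1/2)$. Let $\xi_n=d_n+\zeta_n$, with $d_n$ as in \eqref{e:d} and with independent, integrable $\zeta_n\geq0$. Put
\begin{gather*}
\alpha'=\alpha(1-\delta/2),\qquad c_0=\alpha+2\beta/\delta,\\
Y_k=\alpha(1-3\delta/4)-\alpha'U_k,\qquad D_n=\max_{1\leq j\leq n}\sum_{k=j+1}^nY_k .
\end{gather*}
The $Y_k$ are i.i.d., bounded above and of negative mean, so $\E e^{cY_1}\leq1$ for some $c>0$. The maximal inequality for the exponential supermartingale of the reversed walk gives
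\begin{equation}\label{e:lundberg}
\P(D_n>y)\leq e^{-cy},\qquad n\geq1,\ y\geq0 .
\end{equation}

\begin{lemma}
For all $n\geq1$,
\begin{equation}\label{e:path}
L_n\leq c_0+\max_{1\leq j\leq n}\Big\{\sum_{k=j}^n\zeta_k-\frac{\alpha\delta}4(n-j)+\sum_{k=j+1}^nY_k\Big\}.
\end{equation}
There is a constant $c_1$, depending only on $\alpha,\beta,\delta$, such that every rule $\nu$ satisfies
\begin{equation}\label{e:upper}
\beta\,\E T_\nu\leq\E[\nu\wedge h]+2\delta\,\E\nu+c_1 .
\end{equation}
Moreover,
\begin{equation}\label{e:lower}
\beta\,\E T_h\geq(1-\delta)h-\frac1\alpha\sum_{k=1}^h\E\zeta_k .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:F}, the flow decreases at speed at least $\alpha'$ while it is above $2\beta/\delta$. Hence $L_n\leq\max\{2\beta/\delta,\ L_{n-1}-\alpha'U_n\}+\xi_n$. Iterating from $L_0=\beta$,
\[
L_n\leq\frac{2\beta}\delta+\max_{1\leq j\leq n}\Big\{\xi_j+\sum_{k=j+1}^n(\xi_k-\alpha'U_k)\Big\}.
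\]
Since $d_k\leq\alpha(1-\delta)$, this implies \eqref{e:path}.

Integrating \eqref{e:F} and using \eqref{e:chain} gives the identity
\begin{equation}\label{e:balance}
\alpha\beta T_n=L_n-\beta+\sum_{k=1}^n(\alpha U_k-\xi_k).
\end{equation}
As $L_h\geq\beta$, we obtain \eqref{e:lower}. By \eqref{e:path}, $L_n\leq c_0+D_n+\sum_{k\leq n}\zeta_k$. Inserting this in \eqref{e:balance} cancels the $\zeta_k$ and leaves
\[
\alpha\beta T_\nu\leq c_0+\alpha\delta\nu+\sum_{n\geq1}(D_n-\alpha\delta n)^++\sum_{k=1}^\nu(\alpha U_k-d_k).
\]
The infinite sum has finite mean by \eqref{e:lundberg}. By Wald's identity the last sum has mean $\E\sum_{k\leq\nu}(\alpha-d_k)\leq\alpha\E[\nu\wedge h]+\alpha\delta\E\nu$. This proves \eqref{e:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharpthr}}\label{app:thr}
Consider the model \eqref{e:d}--\eqref{e:spikes}, with $\delta\in(0,1/2)$ fixed and $h\to\infty$. It satisfies Assumption~\ref{a:esc}, and $\zeta_n=Z_n$ has mean $e^x/\sqrt h$. By \eqref{e:lower},
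\begin{equation}\label{e:bench}
\rho(h)=hK(h)\leq\frac{\beta}{1-\delta}+o(1).
\end{equation}

We first show that the records of the intensity are determined by the spikes. Fix $u>0$. With probability tending to one, the following hold among the indices $n\leq uh$.
\begin{itemize}
\item The sum of the $\zeta_n$ is at most $h^{2/3}$, by Markov's inequality.
\item Any two non-zero $\zeta_n$ are more than $h^{3/4}$ indices apart, because the expected number of closer pairs is $O(h^{-1/4})$.
\item All the $D_n$ are at most $h^{1/4}$, by \eqref{e:lundberg}.
\end{itemize}
On this event, and for large $h$, the quantity $\sum_{k=j}^n\zeta_k-\alpha\delta(n-j)/4$ is negative whenever the sum has two or more non-zero terms. Otherwise it is at most $\max_{k\leq n}\zeta_k$. Using \eqref{e:path} and $L_n\geq\zeta_n$, we get
\[
0\leq\max_{1\leq n\leq uh}L_n-\max_{1\leq n\leq uh}\zeta_n\leq c_0+h^{1/4}.
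\]
The distribution in \eqref{e:spikes} now gives, for every $w\in(0,\infty)$,
\begin{equation}\label{e:record}
\P\Big(\max_{1\leq n\leq uh}L_n<w\sqrt h\Big)\to\exp(-ue^{x-w}).
\end{equation}

Next we claim that
\begin{equation}\label{e:claim}
\limsup_{h\to\infty}\ \sup_{A\geq\beta}\ \frac{e^x\,\E[\nu_A\wedge h]}{\omega\,\E\nu_A+h}\leq1 .
\end{equation}
It suffices to consider a subsequence of $h$ and levels $A_h$ along which $A_h/\sqrt h\to w\in[0,\infty]$. Write $\nu=\nu_{A_h}$. We use \eqref{e:record} and monotonicity in the level.

If $w=\infty$, then $\P(\nu>uh)\to1$ for every $u$. Hence $\E\nu/h\to\infty$ and the ratio tends to zero.

If $0<w<\infty$, then $\nu/h$ converges in law to an exponential variable of rate $y=e^{x-w}$. Thus $\E[\nu\wedge h]/h\to(1-e^{-y})/y$, and $\liminf\E\nu/h\geq1/y$ by Fatou's lemma. The upper limit of the ratio is at most $e^x(1-e^{-y})/(\omega+y)$, which is at most $1$ by \eqref{e:tangent}.

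If $w=0$, then $\limsup\P(\nu>uh)\leq\exp(-ue^x)$ for every $u$. Integrating over $u\in[0,1]$ gives $\limsup\E[\nu\wedge h]/h\leq e^{-x}$. This proves \eqref{e:claim}.

Combining \eqref{e:claim} with \eqref{e:upper}, we have, uniformly in $A$,
\[
e^x\beta\,\E T_{\nu_A}\leq\Big(1+\frac{2\delta e^x}\omega+o(1)\Big)(\omega\,\E\nu_A+h).
\]
The same bound holds for $\nu_{A+}$ by taking right limits, and for every threshold rule $\nu$ by averaging. Dividing by $\rho(h)\E T_\nu$ and using \eqref{e:bench},
\[
\omega\,\frac{\rho(\nu)}{\rho(h)}+\frac{K(\nu)}{K(h)}\geq\frac{(1-\delta)\,e^x}{1+2\delta e^x/\omega}-o(1),
\]
uniformly in $\nu$. Choose first $\delta$ small and then $h$ large.\qed

\subsection{Proof of Theorem~\ref{t:sharpcnt}}\label{app:cnt}
Let the $Z_n$ be Bernoulli with parameter $p\in(0,1)$, and take $\ell(n,z)=M^{-1}+Mz$ and $A=\beta+1$. Let $\chi$ be the first index with $Z_\chi=1$. We fix $p$ and let $M\to\infty$.

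For $k<\chi$ we have $L_k\leq\beta+k/M$, and for $k\geq\chi$ we have $L_k\geq M-\alpha\sum_{j\leq k}U_j$. Hence $m(L_k)\to\beta^{-1}\ind_{\{k<\chi\}}$ almost surely. Also $\nu_A\leq\chi$, with equality once $M>\chi$. By dominated convergence, $\E\nu_A\to1/p$ and $\E T_{\nu_A}\to1/(p\beta)$, so
\begin{equation}\label{e:bench2}
\rho(\nu_A)\to\beta,\qquad K(\nu_A)\to p\beta .
\end{equation}

Similarly, $\beta\psi_k\to(1-p)^k$ for each $k$, where $\psi_k=\E\,m(L_k)$. The convergence is uniform in $k$, since $\psi_k$ is non-negative and non-increasing in $k$ and $(1-p)^k\to0$. With $q=-\log(1-p)$, \eqref{e:tangent} gives, uniformly in $n\geq1$,
\[
e^x\beta\,\E T_n\leq\frac{e^x(1-e^{-qn})}p+o(1)\,n\leq\frac\omega p+\Big(\frac qp+o(1)\Big)n .
\]
Averaging over the coin and dividing by $\beta\E T_\nu$, we see that every counting rule satisfies
\[
e^x\leq\omega\,\frac{K(\nu)}{p\beta}+\Big(\frac qp+o(1)\Big)\frac{\rho(\nu)}\beta .
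\]
Since $q/p\to1$ as $p\to0$, the theorem follows from \eqref{e:bench2} on choosing first $p$ small and then $M$ large.\qed

\subsection{Proof of Theorem~\ref{t:noesc}}\label{app:noesc}
Under the threshold $A$ the intensity stays below $A$, and there is at most one reset per attack. Thus $J(\nu_A)\leq(\mu_Z+\kappa)A$, and $\Vt\leq(\mu_Z+\kappa)\beta$. Together with $V\geq\mu_Z\beta$, this gives the upper bound.

For the lower bound, fix $\delta>0$ with $3\delta\leq\mu_Z/(\mu_Z+\kappa)$. Take $\xi_n=d_n+\zeta_n$ with $\zeta_1=\sqrt h$ and $\zeta_n=0$ for $n\geq2$, and let $h\to\infty$. All jumps are at least $\alpha\delta$, so $\E\nu_A<\infty$ by the first paragraph of the proof of Lemma~\ref{l:nbue}. By \eqref{e:lower},
\begin{equation}\label{e:bench3}
V\leq J(h)\leq\frac{\mu_Z\beta}{1-\delta}+o(1).
\end{equation}

The value $L_1=\beta+\alpha\delta+\sqrt h$ is deterministic. If $A\leq L_1$, then $\nu_A=1$ and $J(\nu_A)=(\mu_Z+\kappa)\beta$.

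Suppose that $A>L_1$. For $n\geq2$, \eqref{e:path} gives
\[
L_n\leq c_0+\max\Big\{\sqrt h+\sum_{k=2}^nY_k,\ D_n\Big\}.
\]
The event $\{\sup_{n\geq2}\sum_{k=2}^nY_k\leq-c_0\}$ has a probability $p_0$ that does not depend on $h$. It is positive because $Y_2$ is unbounded below and the rest of the walk is independent of $Y_2$ and has a finite supremum. By \eqref{e:lundberg}, $\max_{n\leq h^2}D_n\leq\sqrt h-c_0$ with probability tending to one. On the intersection of these two events, $L_n\leq\sqrt h<A$ for $2\leq n\leq h^2$.

Hence $\E\nu_A\geq(p_0-o(1))h^2$, and \eqref{e:upper} yields $\beta/\rho(\nu_A)\leq2\delta+o(1)$ uniformly in $A>L_1$. For large $h$, all these thresholds therefore cost at least $\mu_Z\beta/(3\delta)\geq(\mu_Z+\kappa)\beta$.

We conclude that $\Vt=(\mu_Z+\kappa)\beta$ for large $h$. By \eqref{e:bench3},
\[
\Vt/V\geq(1-\delta)(1+\kappa/\mu_Z)-o(1),
\]
and $\delta$ can be taken arbitrarily small.\qed

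\end{document}
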